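# Quadratically Many Experiments Exhaust Any Universe of Environments in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inverse reinforcement learning (IRL) for an experimenter who chooses where to observe an agent, but only from a restricted universe of environments. No method can identify the reward more accurately than trying the entire universe, which may be exponentially large or infinite. We prove that for **every** universe on $d$ states, $O(d^2+d\log(1/\eta))$ adaptive experiments attain the same worst-case accuracy up to a constant factor. Here $\eta$ is the margin by which two rewards must disagree to count as distinguishable. If the reward lies in a known convex class, the factor can be made arbitrarily close to one, and a variant of the algorithm certifies at every state that further experiments could guarantee little improvement. We also prove that $\Omega(d^2/\log d+d\log(1/\eta))$ experiments are necessary for some universes, and that non-adaptive designs can need exponentially many. The accuracy guarantees extend to suboptimal agents and to observed trajectories.

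## 1 Introduction

IRL seeks the reward function that explains an agent's behavior [17]. One environment usually leaves many explanations standing. Amin and Singh [1] proposed to remove them by experiment, as a psychologist does by rebuilding a maze. They showed that an experimenter who can impose arbitrary dynamics on $d$ states identifies the reward to accuracy $\epsilon$ with $O(\log(d/\epsilon))$ experiments.

A real experimenter can build only the environments in some universe $\mathcal U$. For this case, [1] gives a greedy rule that shrinks the *volume* of the consistent rewards almost as well as the best strategy. That guarantee does not say how close the estimate is to the truth, or how many experiments the best strategy needs. The main question therefore remains:

> If the environments in $\mathcal U$ together determine the reward to some accuracy, how many of them must actually be tried?

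One might expect the answer to depend on the size or structure of $\mathcal U$. We show that a bound quadratic in $d$ holds for all universes.

Our first contribution is the upper bound. We define the *resolution* $\omega$ of a universe, which is twice the minimax error of trying every environment. With no prior knowledge of the reward, and under the definition of identification in [1], $O(d^2+d\log(1/\eta))$ experiments achieve error $O(\omega(\eta))$ (Theorem 3). Over a convex class of rewards, the constant can be taken arbitrarily close to optimal (Theorem 2). A dichotomy follows: in a semi-algebraic universe, identification to arbitrary accuracy is either impossible or achievable with $O(\log(1/\epsilon))$ experiments (Corollary 2).

Our second contribution concerns universes, such as mazes, that resolve some rewards well and others badly. After $O(d^2\log(1/\eta))$ experiments, Algorithm 1 reports an interval for the reward of each state. It also exhibits two rewards that nearly span this interval, fit all the observations, and cannot be told apart by any environment in $\mathcal U$, up to the margin (Theorem 1). For mazes the margin can be removed at polynomial cost (Corollary 1).

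Our third contribution is a set of lower bounds. The number of experiments in Theorem 3 is optimal up to a factor $\log d$ in its first term, even for randomized algorithms (Theorem 5). Giving up adaptivity, or asking to match the exhaustive experimenter on each individual reward, makes the cost exponential (Theorem 6).

**Most Closely Related Work.** Amin, Jiang and Singh [2] use the ellipsoid method to bound mistakes in repeated IRL. They also obtain identification from $O(d^2\log(d/\epsilon))$ tasks, but their learner may add arbitrary task rewards, and the error depends on a conditioning parameter. Our treatment of trajectories borrows their idea of averaging a batch before cutting.

For entropy-regularized agents, identifiability across environments is governed by rank conditions [6, 18]. Kleine Buening et al. [13] design environments by maximin Bayesian regret, without a bound on the number of experiments. Villin et al. [20] prove transfer guarantees for an entropy-regularized agent and a finite universe. Their warm-up phase visits every environment, so their total cost grows with $|\mathcal U|$. Larian et al. [14] select environments for a teacher who knows the reward. To our knowledge, no earlier result matches the accuracy of an arbitrary universe at a cost independent of its size.

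Several of our ingredients are classical. Resolution is a modulus of continuity in the sense of Donoho and Liu [8]. Measuring progress on pairs of hypotheses comes from active learning [7, 9, 19], and distinguishing queries are standard in program synthesis [12]. Our volume estimates follow the center-of-gravity method [10, 15]. Choosing a few constraints that control the diameter of an intersection is the subject of quantitative Helly theorems [3]; there, the constraints are known in advance.

The step that combines these is to run the center-of-gravity method on *pairs* of rewards. Pairs that differ by a given amount, in a given direction, at a given state form a convex set. Their centroid is again such a pair, so some available environment distinguishes it.

## 2 Setting and Preliminaries

An environment is $E=(S,A,P,\gamma)$, with states $S=\{1,\dots,d\}$, $d\ge3$, a finite action set $A$, transition matrices $P_a$, and discount $\gamma\in(0,1)$. A universe $\mathcal U$ is any nonempty set of environments on $S$, known to the experimenter. A reward is a vector $x\in\mathbb R^d$, paid on arrival at a state. For a policy $\pi:S\to A$, the occupancy vector from $s$ is the probability vector
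$$\mu^\pi_s=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}P_\pi^t(s,\cdot).$$
The **regret** of $\pi$ under $x$ is
$$g_{E,\pi}(x)=\max_{s,\pi'}\ \langle \mu^{\pi'}_s-\mu^\pi_s,\,x\rangle .$$
Write $\operatorname{sp}(x)=\max_s x(s)-\min_s x(s)$. Regret is convex and positively homogeneous in $x$, is unchanged by adding a constant to $x$, and lies in $[0,\operatorname{sp}(x)]$. It vanishes exactly when $\pi$ is optimal.

In an **experiment**, the experimenter selects $E\in\mathcal U$ and observes a policy $\pi$. An agent with reward $R$ is **$\delta$-optimal** if its answers satisfy $g_{E,\pi}(R)\le\delta$. Among such policies it may choose adversarially. The model of [1] is $\delta=0$.

Following [1], the canonical form of a non-constant reward is $[x]=(x-\min_s x(s))/\operatorname{sp}(x)$, and $\epsilon$-identification means $\|[R]-[\hat R]\|_\infty\le\epsilon$. Let
$$\mathcal C=\{x:\min_s x(s)=0,\ \max_s x(s)=1\},\qquad \Theta_0=\{x\in[0,1]^d: x(1)=0,\ x(2)=1\}.$$
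The class $\mathcal C$ represents no prior knowledge and is not convex. The convex class $\Theta_0\subset\mathcal C$ of **anchored** rewards represents knowing one worst and one best state.

Our examples use two kinds of environment, both with $\gamma=1/2$. A **test** is a vector $f$ with $\sum_s f_s=0$ and $\|f\|_1\le2$. We write $f(x)=\langle f,x\rangle$ and note that $\max_f f(x)=\operatorname{sp}(x)$.

- Every test is a difference of two probability vectors. In the environment $E_f$, the actions *yes* and *no* draw the next state from the first and second of these, whatever the current state. Taking the worse action at any state incurs regret at least $|f(x)|/2$.
- In the **menu** of tests $f_1,\dots,f_q$, action $l$ draws the next state from $(\mathbf 1+f_l)/d$. Taking action $l$ at any state incurs regret at least $(\max_j f_j(x)-f_l(x))/(2d)$.

For $\theta\in[0,1]$, the threshold test $t_{s,\theta}=e_s-(1-\theta)e_1-\theta e_2$ has value $x(s)-\theta$ on $\Theta_0$.

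## 3 On Resolution

We first describe what can be learned with no limit on the number of experiments.

**Definition 1.** An environment $E$ **$\tau$-separates** $x$ and $y$ if $\max\{g_{E,\pi}(x),g_{E,\pi}(y)\}>\tau$ for every $\pi$. The rewards are **$\tau$-confusable** if no $E\in\mathcal U$ $\tau$-separates them. The **resolution** of $\mathcal U$ on a compact class $\Theta$ is
$$\omega_{\Theta,s}(\tau)=\max\{x(s)-y(s): x,y\in\Theta\text{ are $\tau$-confusable}\},\qquad \omega_\Theta(\tau)=\max_s\omega_{\Theta,s}(\tau).$$

The maximum exists because the confusable pairs form a nonempty compact set.

**Proposition 1.** *Against $\delta$-optimal agents with rewards in $\Theta$, trying every environment guarantees error at most $\omega_{\Theta,s}(\delta)/2$ at each state $s$. No experimenter can guarantee less.*

*Proof.* Any two rewards consistent with an answer from every environment are $\delta$-confusable. Reporting the midpoint of their range at $s$ gives the upper bound. Conversely, the two members of an extremal confusable pair can answer every experiment identically. ∎

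Our benchmark is $\omega(\delta+\eta)$ for a small margin $\eta>0$. Our costs grow only with $\log(1/\eta)$, and Theorem 5 shows that this dependence is necessary.

Reducing volume does not attain this benchmark. Take $d=4$ and the area measure on $\Theta_0$. Let $\mathcal U$ contain the threshold tests for state 4 and the menus $\{0,\ t_{3,a}/2,\ (t_{3,a}+t_{3,b})/2\}$ for $a\le b$. Such a menu reveals which of $[0,a]$, $[a,b]$, $[b,1]$ contains $R(3)$. Placing the thresholds midway between two rewards shows that $\omega_{\Theta_0}(\tau)\le32\tau$.

In the worst case, a menu that trisects the current interval leaves a third of the area, while a test leaves at least half. So when $R(3)$ is irrational, the greedy rule of [1] trisects forever and learns nothing about $R(4)$.

## 4 Convex Prior Setting

In this section $R$ belongs to a known compact convex class $\Theta$ of dimension $k\ge1$, on which $\operatorname{sp}\le1$. Volumes are taken in its affine hull. The agent is $\delta$-optimal, $\eta\in(0,1)$, and $\tau=\delta+\eta$.

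### 4.1 Pair Cuts

We maintain a convex set $K$, initially $\Theta$, and write $w_s(K)=\max_{x,y\in K}(x(s)-y(s))$. For a bounded log-concave weight $W$ on $\Theta\times\Theta$, let
$$Z_W(K)=\int_{K\times K}W(x,y)\,dx\,dy .$$
When $Z_W(K)>0$, the **$W$-centroid** $(\bar x,\bar y)$ is the mean of the density $W/Z_W(K)$ on $K\times K$. A **pair cut** with weight $W$ selects an environment $E\in\mathcal U$ that $\tau$-separates $\bar x$ and $\bar y$, observes $\pi$, and sets
$$K\leftarrow K\cap\{x:g_{E,\pi}(x)\le\tau\}.$$

We use Grünbaum's inequality in its log-concave form [10, 16]: *under a log-concave probability density, every halfspace containing the mean has probability at least $1/e$.*

**Lemma 1.** *(i) $K$ always contains $(1-\eta)R+\eta\Theta$, and in particular contains $R$. (ii) A pair cut with weight $W$ multiplies $Z_W(K)$ by at most $1-1/e$.*

*Proof.* For every observed $(E,\pi)$ and every $x\in\Theta$, convexity gives
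$$g_{E,\pi}((1-\eta)R+\eta x)\le(1-\eta)\delta+\eta\le\tau.$$
This proves (i).

For (ii), let $K'$ be the new set. Whatever the agent answers, $K'$ omits $\bar x$ or $\bar y$. So the closed convex set $K'\times K'$ omits the centroid, and some halfspace containing the centroid is disjoint from it. That halfspace carries at least a $1/e$ fraction of $Z_W(K)$. ∎

Below we use $-1/\ln(1-1/e)<2.2$.

### 4.2 Certified Identification Algorithm

Fix $\beta\in(0,1]$. We give more weight to pairs that disagree strongly at $s$:
$$W_s(x,y)=(x(s)-y(s))_+^{\,p},\qquad p=2k/\beta .$$
These weights are log-concave. States with $w_s(\Theta)=0$ are already known and are ignored.

> **Algorithm 1: Pairwise Environment Selection**
>
> 1. Set $K:=\Theta$.
> 2. While the $W_s$-centroid of some state $s$ is $\tau$-separated by an environment in $\mathcal U$, make a pair cut with weight $W_s$.
> 3. Return $K$ and, for each $s$, the $W_s$-centroid $(x^s,y^s)$.

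**Theorem 1.** *For every universe, Algorithm 1 stops after at most $9dk\beta^{-1}\ln(1/\eta)$ experiments. At that time $R\in K$. For every $s$, the rewards $x^s,y^s\in K$ are $\tau$-confusable and satisfy*
$$w_s(K)\le(1+\beta)\big(x^s(s)-y^s(s)\big).$$

*Proof.* By Lemma 1(i) and homogeneity,
$$Z_{W_s}(K)\ge\eta^{2k+p}Z_{W_s}(\Theta)>0$$
at all times. No cut increases $Z_{W_s}$. By Lemma 1(ii), at most $2.2(2k+p)\ln(1/\eta)\le9k\beta^{-1}\ln(1/\eta)$ cuts therefore use the weight $W_s$. Summing over $s$ bounds the number of experiments. The returned pairs are confusable by the stopping rule.

Now fix $s$. Let $\ell(x,y)=x(s)-y(s)$, let $w=w_s(K)$, and let $z^*\in K\times K$ attain $\ell(z^*)=w$. Put $I_j=\int_{K\times K}\ell_+^{\,j}$. For $t\in[0,1]$, the map $z\mapsto(1-t)z+tz^*$ sends $K\times K$ into itself, so
$$(1-t)^{2k}\int_{K\times K}\big((1-t)\ell+tw\big)_+^{p+1}\le I_{p+1}.$$
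Equality holds at $t=0$. Differentiating there gives
$$-2kI_{p+1}+(p+1)(wI_p-I_{p+1})\le0 .$$
Since $\ell(x^s,y^s)=I_{p+1}/I_p$, we obtain $w\le\big(1+\tfrac{2k}{p+1}\big)\ell(x^s,y^s)\le(1+\beta)\ell(x^s,y^s)$. ∎

The midpoint of the range of $K$ at $s$ has error at most $w_s(K)/2$. On the other hand, $\tau$-optimal agents with rewards $x^s$ and $y^s$ could both have produced the entire history, and can answer all future experiments identically. Against such agents, no continuation can guarantee an error smaller by more than a factor $1+\beta$.

### 4.3 Matching the Worst-Case Resolution

If we only want to match Proposition 1, the factor $\log(1/\eta)$ need not be paid once per state. The next lemma shares it among all states.

**Lemma 2.** *Suppose an algorithm runs $q$ phases, chosen adaptively. In each phase the weight is the indicator of a convex set $B\subseteq\Theta\times\Theta$ that contains no $\tau$-confusable pair. Suppose it makes a pair cut only when $B\cap(K\times K)$ contains a translate of $\lambda(K\times K)$, where $\lambda\in(0,1)$. Then each such cut is possible, and their total number is at most*
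$$q+4.4\,k\big(q\ln(1/\lambda)+\ln(1/\eta)\big).$$

*Proof.* The convex set $B\cap(K\times K)$ has positive volume, so it contains its centroid. Hence a separating environment exists.

Consider a phase that has made $n\ge1$ cuts. Let $K^0$ be its initial set, $K^-$ the set just before its last cut, and $K^+$ the set just after. By Lemma 1(ii),
$$\lambda^{2k}\operatorname{Vol}(K^+)^2\le\lambda^{2k}\operatorname{Vol}(K^-)^2\le Z_{\mathbf 1_B}(K^-)\le(1-1/e)^{n-1}\operatorname{Vol}(K^0)^2 .$$
Thus
$$n\le1+4.4k\ln(1/\lambda)+4.4\ln\frac{\operatorname{Vol}(K^0)}{\operatorname{Vol}(K^+)}.$$
The logarithms of the volume ratios telescope over the phases. By Lemma 1(i), their sum is at most $k\ln(1/\eta)$. ∎

**Theorem 2.** *For every universe and every $\beta\in(0,1]$, at most*
$$d+4.4\,dk\ln(2+2/\beta)+4.4\,k\ln(1/\eta)$$
*experiments produce a set $K\ni R$ with $w_s(K)\le(1+\beta)\,\omega_{\Theta,s}(\tau)$ for all $s$. The midpoint estimate then has error at most $(1+\beta)\,\omega_{\Theta,s}(\tau)/2$ at each state.*

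*Proof.* Run one phase for each state $s$, with
$$B=\{(x,y)\in\Theta\times\Theta:x(s)-y(s)>\omega_{\Theta,s}(\tau)\}.$$
Continue the phase while $w:=w_s(K)>(1+\beta)\omega_{\Theta,s}(\tau)$.

Let $\lambda=\beta/(2+2\beta)$, and let $z^*\in K\times K$ have gap $w$ at $s$. Every pair in $(1-\lambda)z^*+\lambda(K\times K)$ lies in $K\times K$ and has gap at least $(1-2\lambda)w=w/(1+\beta)$. It therefore lies in $B$, and Lemma 2 applies. Later phases cannot increase $w_s(K)$. ∎

This algorithm uses the numbers $\omega_{\Theta,s}(\tau)$, which do not depend on $R$. Any upper bounds may replace them in both the algorithm and its guarantee.

Both theorems use only the linearity of $x\mapsto x(s)$. They therefore hold for any $m$ linear functionals, with $m$ in place of $d$. For example, estimating the weights of $k$ linearly independent reward features costs $O(k^2+k\log(1/\eta))$ experiments at constant $\beta$, whatever the number of states.

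### 4.4 Mazes and Computation

The mazes of [1] show why the certificate matters. Suppose all cells have reward 1 except two non-adjacent cells, one of which has reward 0. The agent never needs to enter the other, so no maze need reveal its reward. Thus the worst-case resolution is 1, although other rewards may be well resolved. Theorem 1 adapts to the rewards that survive the observations. For rational dynamics, its margin can also be removed.

**Corollary 1.** *Let $\delta=0$ and $\Theta=\Theta_0$. Suppose each occupancy vector in $\mathcal U$ has rational entries with a common denominator at most $2^L$. For any integer $M\ge1$, Algorithm 1 can be run with $O(d^3(L+\log d)+d^2\log M)$ experiments so that the following holds. For every $s$ there are $0$-confusable $x,y\in\Theta_0$, for which every observed policy is exactly optimal, with*
$$x(s)-y(s)\ge w_s(K)/2-1/M .$$
*For deterministic dynamics and a fixed rational discount, $L=O(d)$.*

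The proof is in Appendix A. In particular, $O(d^4)$ of the exponentially many mazes on $d$ cells suffice, even with $M=2^d$.

Our theorems count experiments rather than computation. Two observations help with the latter. First, centroids can be approximated by sampling [4, 16]. Second, separation can be checked, up to a factor of two, by solving three MDPs. Let $V^*_x(s)=\max_\pi\langle\mu_s^\pi,x\rangle$ and
$$D_E(x,y)=\max_s\big(V^*_x(s)+V^*_y(s)-V^*_{x+y}(s)\big).$$
Every policy has $g_{E,\pi}(x)+g_{E,\pi}(y)\ge D_E(x,y)$, while an optimal policy for $x+y$ has both regrets at most $D_E(x,y)$. Using the criterion $D_E>2\tau$ in Algorithm 1 thus preserves Theorem 1, with $2\tau$-confusable certificates. The cost of searching $\mathcal U$ for such an environment depends on how $\mathcal U$ is described, but the search needs no access to the agent.

## 5 No Prior Setting

We now turn to the original problem, in which $R$ is an arbitrary non-constant reward. We take $R\in\mathcal C$, so $\delta$ is measured in canonical units.

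We cannot simply apply Theorem 2 to the convex hull of $\mathcal C$, since it contains constant rewards, which are confusable with everything. Instead, we first find two states whose rewards differ by a constant amount. They supply a convex normalization.

**Theorem 3.** *For every universe, every $\delta\ge0$ and every $\eta\in(0,1)$, there is a deterministic algorithm that uses $O(d^2+d\log(1/\eta))$ experiments and, against every $\delta$-optimal agent with $R\in\mathcal C$, returns $\hat R\in\mathcal C$ with*
$$\|\hat R-R\|_\infty\le336\,\omega_{\mathcal C}(36\tau),\qquad\tau=\delta+\eta .$$
*In particular, for an optimal agent, rescaling $\eta$ gives $336\,\omega_{\mathcal C}(\eta)$-identification at the same order of cost.*

*Proof.* Put $\alpha=1/36$ and $\omega=\omega_{\mathcal C}(36\tau)$. If $\omega\ge\alpha$, any output in $\mathcal C$ suffices. So assume $\omega<\alpha$.

*Step 1: approximate comparisons.* Start with $K=\Theta=[0,1]^d$. For a test $f$, whose environment need not belong to $\mathcal U$, let
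$$B_f=\{(x,y)\in\Theta\times\Theta:f(x)\ge\alpha,\ f(y)\le-\alpha\}.$$
If $(x,y)\in B_f$, then $\operatorname{sp}(x),\operatorname{sp}(y)\in[\alpha,1]$. Hence $f([x])\ge\alpha$ and $f([y])\le-\alpha$, which gives $\|[x]-[y]\|_\infty\ge\alpha>\omega$. Some environment therefore $36\tau$-separates $[x]$ and $[y]$. By homogeneity it $\tau$-separates $x$ and $y$.

Run a phase with $B_f$ while both $\max_Kf>2\alpha$ and $\min_Kf<-2\alpha$. Let $\lambda=\alpha/2$, and let $z^*$ consist of a maximizer and a minimizer of $f$ on $K$. Since $|f|\le1$ on $K$ and $(1-\lambda)2\alpha-\lambda\ge\alpha$, the set $(1-\lambda)z^*+\lambda(K\times K)$ lies in $B_f$. By Lemma 2, any $2(d-1)$ successive phases of this kind cost $O(d^2+d\log(1/\eta))$ experiments in total. Each phase ends by establishing one of
$$f(R)\le2\alpha,\qquad f(R)\ge-2\alpha .$$

*Step 2: finding anchors.* Scan the $2(d-1)$ tests $\pm(e_s-e_1)$, $s\ne1$. Keep an incumbent $h$, initially any one of them. For each challenger $u$, run a phase with $f=(u-2h)/3$. If it establishes $u(R)-2h(R)\le1/6$, keep $h$. Otherwise it establishes $u(R)-2h(R)\ge-1/6$, and we replace $h$ by $u$.

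Because $R$ takes the values 0 and 1, some challenger has $u(R)\ge1/2$. Just after its phase, the incumbent has value at least $1/6$, whichever outcome occurred. Every later replacement preserves this bound, because $2\cdot\frac16-\frac16=\frac16$. We end with $h=e_a-e_b$ and $h(R)\ge1/6$.

*Step 3: identification.* Let
$$\Theta'=\{x:x(b)=0,\ x(a)=1/6,\ \operatorname{sp}(x)\le1\},\qquad R'=\frac{R-R(b)\mathbf 1}{6h(R)} .$$
The class $\Theta'$ is compact and convex. It contains $R'$, and the agent is $\delta$-optimal for $R'$.

Suppose $x,y\in\Theta'$ are $\tau$-confusable. Their spans are at least $1/6$, so $[x]$ and $[y]$ are $6\tau$-confusable and $\|[x]-[y]\|_\infty\le\omega$. Since $1/\operatorname{sp}(x)=6h([x])$ and both spans are at most 1, we get $|\operatorname{sp}(x)-\operatorname{sp}(y)|\le12\omega$. The identity $x(s)=\operatorname{sp}(x)\big([x](s)-[x](b)\big)$ then gives $\|x-y\|_\infty\le14\omega$.

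Apply Theorem 2 to $\Theta'$ with $\beta=1$, and take any $x$ in the final set. Then $\|x-R'\|_\infty\le28\omega$. For any non-constant $x$ and $y$, writing $r=[x](s)$, we have
$$[x](s)-[y](s)=\frac{(x(s)-y(s))-(1-r)(\min x-\min y)-r(\max x-\max y)}{\operatorname{sp}(y)} .$$
So $\|[x]-[y]\|_\infty\le2\|x-y\|_\infty/\operatorname{sp}(y)$. Taking $y=R'$ shows that $\hat R=[x]$ has error at most $12\cdot28\,\omega=336\,\omega$. ∎

Call $\mathcal U$ **semi-algebraic** if it has a fixed action set and its pairs $(P,\gamma)$ are described by a finite Boolean combination of polynomial inequalities. This covers finite universes, constraints on which transitions are possible, and polynomially parameterized dynamics.

**Corollary 2.** *For optimal agents and a semi-algebraic universe, exactly one of the following holds.*

1. *For some $\epsilon>0$, even trying every environment does not guarantee $\epsilon$-identification.*
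2. *For every $\epsilon\in(0,1/2)$, $\epsilon$-identification is possible with $O(\log(1/\epsilon))$ experiments, where the constant depends on $\mathcal U$.*

*Proof.* By Proposition 1, the first case is $\omega_{\mathcal C}(0)>0$. Suppose instead that $\omega_{\mathcal C}(0)=0$. As $\tau\downarrow0$, the compact sets of $\tau$-confusable pairs decrease to the set of $0$-confusable pairs, so $\omega_{\mathcal C}(\tau)\to0$.

Occupancies are rational functions of $(P,\gamma)$, so $\omega_{\mathcal C}$ is semi-algebraic by the Tarski–Seidenberg theorem. A semi-algebraic function that tends to zero at $0^+$ is $O(\tau^a)$ for some $a>0$ [5]. We can therefore apply Theorem 3 with $\eta$ polynomial in $\epsilon$. ∎

Thus the logarithmic dependence on accuracy obtained in [1] for the omnipotent experimenter holds in every semi-algebraic universe that permits identification at all.

## 6 Trajectory Observation Setting

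Now suppose each environment also specifies an initial distribution, and only trajectories are observed. Let $\mathcal M_E$ be the convex polytope of occupancy vectors achievable from that distribution, allowing randomized and history-dependent policies. Put $v_E(x)=\max_{\mu\in\mathcal M_E}\langle\mu,x\rangle$. In this section the regret of $\mu$ is $v_E(x)-\langle\mu,x\rangle$, and Definition 1 ranges over $\mu\in\mathcal M_E$. The agent may use a different $\delta$-optimal policy on each trajectory.

**Theorem 4.** *In this setting, Theorems 2 and 3 hold with $\tau=\delta+3\eta$ and probability at least $1-\zeta$. If $N$ is their bound on the number of experiments, each experiment uses*
$$n=\left\lceil\frac{\ln(6(N+1)/\zeta)}{2\eta^2}\right\rceil$$
*trajectories of expected length $1/(1-\gamma)$.*

*Proof.* In a pair cut, choose $E$ to $(\delta+3\eta)$-separate the centroid $(\bar x,\bar y)$. Stop each trajectory at an independent time $t\ge1$, drawn with probability $(1-\gamma)\gamma^{t-1}$. Let $\hat\mu$ be the empirical distribution of the $n$ final states. Let $\bar\mu\in\mathcal M_E$ be the average occupancy of the policies used.

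For any $x$ fixed before the batch with $\operatorname{sp}(x)\le1$, the Azuma–Hoeffding inequality gives
$$\Pr\big[|\langle\hat\mu-\bar\mu,x\rangle|>\eta\big]\le2e^{-2n\eta^2}.$$
Apply this to $\bar x$, $\bar y$ and the true reward, which is $R'$ in Step 3 of Theorem 3. With probability at least $1-\zeta$, all these deviations are at most $\eta$ in the first $N+1$ experiments.

Define $\hat g(x)=v_E(x)-\langle\hat\mu,x\rangle$, and cut with $\{\hat g\le\delta+2\eta\}$. The function $\hat g$ is convex and at most 1 on $\Theta$. On the good event it is at most $\delta+\eta$ at the true reward, so Lemma 1(i) holds. Also $\max\{\hat g(\bar x),\hat g(\bar y)\}>\delta+2\eta$, so Lemma 1(ii) holds.

The remaining arguments use only Lemma 1 and the behavior of regret under scaling and translation. In particular, the algorithm stops within $N$ experiments on the good event. ∎

## 7 Lower Bound Analysis

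With arbitrary two-action environments, $O(\log(d/\epsilon))$ experiments suffice [1]. Restricting the universe can raise the cost to nearly $d^2$, even when the target accuracy is a constant.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Let $C\ge1$ and $d\ge8$ satisfy $C^2\ln d\le cd$, and let $0<\eta\le c/(C^3d^2)$. There is a universe of two-action environments in which any randomized adaptive algorithm that attains error at most $C\,\omega_{\mathcal C}(\eta)$ with probability at least $2/3$, against every optimal agent with $R\in\Theta_0$, needs a budget of at least*
$$c\left(\frac{d^2}{C^2\ln d}+d\ln\frac1\eta\right)$$
*experiments.*

Since $\omega_{\Theta_0}\le\omega_{\mathcal C}$, this applies to both Theorem 2 and Theorem 3.

The proof, in Appendix B, uses a central reward and many distant alternatives, such that each experiment detects at most one alternative. Such stars are a familiar obstruction in active learning [11]. The difficulty here is that the same experiments must together resolve *every* canonical reward. We arrange this with $\Theta(d/\log d)$ blocks of states, each encoding $\Theta(d)$ alternatives.

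The last theorem shows that two natural strengthenings of our upper bounds are false.

**Theorem 6.** *Let $d\ge6$, and draw $R$ uniformly from $\Theta_0\cap\{0,1\}^d$. Say that an algorithm succeeds if its error against an optimal agent is less than $1/2$.*

1. *There is a universe in which $O(d^2)$ adaptive experiments always succeed, but a non-adaptive algorithm needs $2^{d-3}/3$ experiments to succeed with probability $2/3$.*
2. *There is a universe in which every such $R$ is $\tau$-confusable only with canonical rewards within $96\sqrt d\,\tau$ of it, for all $\tau\ge0$. Yet $N$ adaptive experiments succeed with probability at most $Ne^{-(d-2)/8}+2^{-(d-2)}$.*

The proof is in Appendix C. In the second universe, trying every environment recovers $R$ exactly. So a polynomial budget cannot match the exhaustive experimenter reward by reward, or even on average over a prior. The benchmark must account for the other rewards that remain possible, as it does in Theorems 1–3.

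## 8 Conclusions

The worst-case accuracy available to a restricted experimenter is determined by which pairs of rewards its environments can distinguish. We have shown that this accuracy can be reached, up to a constant factor and a margin $\eta$, with $O(d^2+d\log(1/\eta))$ experiments in every universe. The method replaces the volume of consistent rewards by a volume of disagreeing pairs.

Two questions remain open. One is the factor $\log d$ between Theorems 3 and 5. The other is which succinctly described universes allow a separating environment to be found efficiently.

## Appendix A: Proof of Corollary 1

Let $H=M\big(2^{2L}\sqrt{2d+1}\big)^{2d+1}$. Run Algorithm 1 with $\beta=1$ and $\eta=1/(2H)$. Theorem 1 gives the stated number of experiments.

Fix $s\ge3$; the two anchor states are trivial. For each $E\in\mathcal U$, choose a policy $\pi_E$ with regret at most $\eta$ under both $x^s$ and $y^s$. Minimize $t$ over $x,y\in\Theta_0$ and $t\in[0,1]$, subject to:

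- $g_{E,\pi}(x)\le t$ and $g_{E,\pi}(y)\le t$, for every observed $(E,\pi)$ and every $(E,\pi_E)$;
- $M(x(s)-y(s))\ge\lfloor Mw_s(K)/2\rfloor$.

After clearing denominators, the regret constraints are linear inequalities with integer coefficients of magnitude at most $2^{2L}$. Only finitely many such inequalities exist, so this is a linear program. It is feasible with $t=\eta$.

By Cramer's rule and Hadamard's inequality, its optimal value is a fraction with denominator at most $H$. That value is less than $1/H$, so it is zero. An optimal solution is the required pair.

Finally, let the dynamics be deterministic and $\gamma=a/b$. Within $d$ steps, a policy's path enters a cycle of some length $l\le d$. Each nonzero occupancy is $(1-\gamma)\gamma^{j-1}$ or $(1-\gamma)\gamma^{j-1}/(1-\gamma^l)$ for some $j\le d$. So $b^d(b^l-a^l)\le b^{2d}$ is a common denominator. ∎

## Appendix B: Proof of Theorem 5

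We identify a test $f$ with its environment $E_f$. The agent plays *yes* at every state if $f(R)\ge0$, and *no* at every state otherwise, so each experiment returns one bit. A test $\tau$-separates two rewards if its values on them have opposite signs and magnitudes greater than $2\tau$.

**Lemma 3.** *If $x,y\in\mathcal C$ and $\|x-y\|_\infty=\epsilon$, then some test $u$ has $u(x)\ge\epsilon/4$ and $u(y)\le-\epsilon/4$.*

*Proof.* The vector $x-y$ is nonnegative where $x=1$ and nonpositive where $x=0$. Hence $\operatorname{sp}(x-y)\ge\epsilon$. For $\lambda\in[0,1]$, let
$$z_\lambda=\lambda x-(1-\lambda)y=\tfrac12(x-y)+(\lambda-\tfrac12)(x+y).$$
The triangle inequality, applied to these two expressions, gives $\operatorname{sp}(z_\lambda)\ge|2\lambda-1|$ and $\operatorname{sp}(z_\lambda)\ge\epsilon/2-|2\lambda-1|$. Thus $\operatorname{sp}(z_\lambda)\ge\epsilon/4$.

By the minimax theorem, $\max_u\min_\lambda u(z_\lambda)=\min_\lambda\operatorname{sp}(z_\lambda)\ge\epsilon/4$. Evaluate a maximizing $u$ at $\lambda=1$ and $\lambda=0$. ∎

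Put $h=e_2-e_1$, and let $\xi_s(x)=2x(s)-x(1)-x(2)$ for $s\ge3$. The coordinates $\xi$ identify $\Theta_0$ with $[-1,1]^{d-2}$. Let $z_0\in\Theta_0$ be the reward with $\xi=0$.

For a distribution $\nu$ on $\Theta_0$ and $p\in(0,1)$, define the universe
$$\mathcal U(\nu,p)=\{\text{tests } f:\ f(z_0)<0,\ \ \nu\{f\ge0\}\le p\}.$$
Fix an algorithm's random seed. Against $z_0$, all its answers are *no*. By a union bound, a reward drawn from $\nu$ produces the same first $N$ answers with probability at least $1-Np$.

For $\kappa\in(0,1]$, call a test $\phi$ **$\kappa$-safe** if $\phi(z_0)\le-\kappa$ and $\nu\{\phi>-\kappa\}\le p$.

**Lemma 4.** *Suppose $x,y\in\mathcal C$ are $\tau$-confusable in $\mathcal U(\nu,p)$ and $\|x-y\|_\infty>32\tau/\kappa$. Then $h(x)\phi(x)<0$ for every $\kappa$-safe test $\phi$.*

*Proof.* Otherwise, some convex combination $f_0$ of $\phi$ and $-h$ vanishes at $x$. Since $h=1$ on $\Theta_0$, the test $f_0$ is also $\kappa$-safe. Take $u$ from Lemma 3, choose $\sigma=\pm1$ with $\sigma f_0(y)\le0$, and set
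$$f=f_0/2+\sigma\kappa u/4 .$$
This is a test. It is negative at every anchored reward where $f_0\le-\kappa$, because $|u|\le1$ there. Hence $f\in\mathcal U(\nu,p)$.

But $\sigma f(x)\ge\kappa\|x-y\|_\infty/16>2\tau$, and likewise $\sigma f(y)<-2\tau$. This contradicts confusability. ∎

We prove the two terms of Theorem 5 with separate universes. The harder of the two gives the theorem, after halving the constant.

**The quadratic term.** Set
$$\rho=\frac1{13C},\qquad m=\lfloor d/2\rfloor-2,\qquad r=\lceil4\rho^{-2}\ln m\rceil,\qquad n=\Big\lfloor\frac d{2r+2}\Big\rfloor .$$
For small enough $c$, we have $n\ge1$ and $mn=\Omega(d^2/(C^2\ln d))$.

There are vectors $\sigma_1,\dots,\sigma_m\in\{\pm1\}^r$ with $|\langle\sigma_i,\sigma_{i'}\rangle|\le\rho r$ for all $i\ne i'$. Indeed, by Hoeffding's inequality, a random pair violates this with probability at most $2/m^2$, and there are fewer than $m^2/2$ pairs.

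Since $m+n(r+1)\le d-2$, we can label distinct coordinates of $\xi$ as scalars $U_1,\dots,U_m$, scalars $T_1,\dots,T_n$, and vectors $V_1,\dots,V_n\in\mathbb R^r$. Define $z_{ij}\in\Theta_0$ by
$$U_i=1,\qquad T_j=\rho,\qquad V_j=\rho\sigma_i,$$
with all other coordinates of $\xi$ equal to zero. Then $\|z_{ij}-z_0\|_\infty=1/2$. Let $\nu$ be uniform on these $mn$ rewards, and use the universe $\mathcal U(\nu,1/(mn))$. We will show that $\omega_{\mathcal C}(\eta)\le3\rho$.

Consider the following inequalities, for all $i$ and $j$:
$$
\begin{aligned}
&\text{(a)}\quad \langle\sigma_i,V_j\rangle/r-\rho T_j\le0,\\
&\text{(b)}\quad \rho U_i-\textstyle\sum_j\langle\sigma_i,V_j\rangle/r\le\rho^2,\\
&\text{(c)}\quad \textstyle\sum_jT_j\le\rho,\\
&\text{(d)}\quad -U_i\le0,\ \text{ and }\pm\xi_s\le\rho\text{ for each coordinate other than }U_1,\dots,U_m .
\end{aligned}
$$
The reward $z_0$ satisfies all of them. Every $z_{ij}$ satisfies (b), (c) and (d). Among the alternatives, inequality (a) with indices $(i,j)$ is violated only by $z_{ij}$.

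Each inequality has the form $\ell(\xi)\le b$, with $\|\ell\|_1\le n+1$ and $0\le b\le1$. Put $a=\rho^2/(n+2)$ and associate with it
$$\phi=\frac{\ell(\xi)-(b+a)h}{2n+4}.$$
Each $\xi_s$ has coefficient sum zero and $\ell_1$ norm 4, so $\phi$ is a test. It is $\kappa$-safe for $\kappa=a/(2n+4)\ge\rho^2/(2d^2)$. For small enough $c$, the assumption on $\eta$ gives $32\eta/\kappa\le3\rho$.

Suppose $x,y\in\mathcal C$ are $\eta$-confusable and $\|x-y\|_\infty>3\rho$. By Lemma 4, $h(x)\ne0$, and
$$z=\frac{x-x(1)\mathbf 1}{h(x)}$$
has $\phi(z)<0$ for all the tests above. Since $h(z)=1$, it satisfies (a)–(d) with each right side increased by $a$. Combining (b), (a) and (c) gives, at $z$,
$$\rho U_i<\rho^2+a+\sum_j(\rho T_j+a)<2\rho^2+(n+2)a=3\rho^2 .$$
Together with (d), this shows that $|\xi_s(z)|<3\rho<1$ for every $s\ge3$. Hence $z\in\Theta_0$.

Both $x$ and $z$ are canonical, so $x=z$ or $x=\mathbf 1-z$. In the same way, $y=z'$ or $y=\mathbf 1-z'$ for some $z'\in\Theta_0$ with all $|\xi_s(z')|<3\rho$. If exactly one of $x,y$ is reflected, the available test $-h$ takes the values $1$ and $-1$ on them and separates them. Otherwise $\|x-y\|_\infty=\|z-z'\|_\infty\le3\rho$. Both cases are contradictions, so $\omega_{\mathcal C}(\eta)\le3\rho$.

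The permitted error is therefore at most $3C\rho<1/4$, and no output is correct for both $z_0$ and some $z_{ij}$. An algorithm with budget $N$ that fails on $z_0$ with probability at most $1/3$ thus succeeds on $R\sim\nu$ with probability at most $1/3+N/(mn)$. Hence $N\ge mn/3$.

**The logarithmic term.** Let the universe contain all tests. By Lemma 3, $\omega_{\mathcal C}(\eta)\le8\eta$. A grid of spacing $17C\eta$ in $\Theta_0$ has at least $(17C\eta)^{-(d-2)}$ points, and an output is correct for at most one of them.

For each random seed there are at most $2^N$ outputs. Averaging over the grid gives
$$2^N\ge\tfrac23(17C\eta)^{-(d-2)} .$$
For small enough $c$ we have $17C\eta\le\sqrt\eta$, so $N=\Omega(d\ln(1/\eta))$. ∎

## Appendix C: Proof of Theorem 6

**Part 1.** Let $\mathcal U$ contain the threshold tests for all states $s\ge4$. For each $\theta\in[0,1]$ and each sign vector $J=(J_s)_{s\ge4}$, also include the menu
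$$\{t_{3,\theta}/4,\ -t_{3,\theta}/4\}\cup\{J_s\,t_{s,1/2}:s\ge4\}.$$

Let $x,y\in\Theta_0$ be $\tau$-confusable. The threshold tests force $|x(s)-y(s)|\le4\tau$ for $s\ge4$. Suppose $\epsilon=x(3)-y(3)>0$. Choose $\theta$ midway between $x(3)$ and $y(3)$, and choose $J$ with $J_st_{s,1/2}(x)\le0$ for all $s\ge4$.

Under $x$, every action but the first incurs regret at least $\epsilon/(16d)$. Under $y$, the first action does. Hence $\omega_{\Theta_0}(\tau)\le16d\tau$. Theorem 2, with $\beta=1$ and $\eta=1/(64d)$, attains error at most $1/4$ with $O(d^2)$ experiments.

Now let $R$ be a random corner, and let the agent break ties by least index. Unless $J_st_{s,1/2}(R)=-1/2$ for all $s\ge4$, one of the last $d-3$ options has value $1/2$. It then beats both of the first two, and the answer does not depend on $R(3)$.

A non-adaptive design of size $N$ includes the one exceptional $J$ with probability at most $N2^{-(d-3)}$. Its success probability is therefore at most $\frac12+\frac12N2^{-(d-3)}$, which gives the bound.

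**Part 2.** Put $n=d-2$, let $\nu$ be the law of $R$, and use the universe $\mathcal U(\nu,e^{-n/8})$. For a Euclidean unit vector $v\in\mathbb R^n$, let
$$\phi_v=\frac{\langle v,\xi\rangle-(\sqrt n/2+1)h}{3\sqrt n}.$$
Since $n\ge4$, this is a test. Hoeffding's inequality gives $\nu\{\langle v,\xi\rangle>\sqrt n/2\}\le e^{-n/8}$, so $\phi_v$ is $\kappa$-safe for $\kappa=1/(3\sqrt n)$.

For a corner $R$, the choice $v=\xi(R)/\sqrt n$ gives $h(R)\phi_v(R)\ge0$. By Lemma 4, every canonical reward that is $\tau$-confusable with $R$ lies within $96\sqrt n\,\tau$ of it.

Finally, fix an algorithm's random seed. With probability at least $1-Ne^{-n/8}$ over $R$, all its answers are *no*. Its output after those answers is at distance less than $1/2$ from at most one of the $2^n$ corners. Averaging over the seed proves the claim. ∎
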